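# Nuclear Norm and Semidefinite Feasibility Take $\tilde\Theta(\epsilon^{-5/6})$ Passes of Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale nuclear norm solvers typically access the data by multiplying it with thin blocks of vectors. We determine how many such passes are needed to minimize the largest measurement residual over the unit nuclear norm ball, or the largest constraint value over positive semidefinite matrices of unit trace. The data matrices have spectral norm at most one and the accuracy $\epsilon$ is additive. We give a randomized algorithm that uses $\tilde O(\epsilon^{-5/6})$ passes, with a block size polynomial in $1/\epsilon$ and polylogarithmic in the problem size. It needs no assumption on rank, spectral gap or complementarity. We also show that every randomized algorithm with block size $k$ needs $\Omega(\epsilon^{-5/6})$ passes on instances of size $\mathrm{poly}(k/\epsilon)$, even if it can solve the problem exactly on each subspace it explores. Both results are in exact arithmetic and count only passes.

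## 1. Introduction

We consider the nuclear norm problem

$$\min_{\|X\|_*\le1}\ \max_{1\le a\le m}|\langle A_a,X\rangle-b_a|,\qquad \|A_a\|\le1,\ |b_a|\le1,\tag{1}$$

where $A_a\in\mathbb R^{n_1\times n_2}$ and $\|\cdot\|$ is the spectral norm. This is the feasibility form of minimizing $\|X\|_*$ subject to linear measurements. It is a special case of semidefinite feasibility for symmetric $n\times n$ matrices:

$$v^*=\min_{X\succeq0,\ \operatorname{tr}X=1}\ \max_{1\le a\le m}\langle A_a,X\rangle,\qquad\|A_a\|\le1.\tag{2}$$

Solvers for such problems have an outer loop that optimizes and an inner loop that computes singular vectors. Active subspace selection (Hsieh & Olsen, 2014) merges the two. It takes one warm-started block power step and then solves the problem restricted to the resulting subspace. Its analysis, for smooth losses, gives an asymptotic rate that depends on a singular value gap. We ask how much warm starts and exact subspace solves can save in the worst case.

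Write $A(y)=\sum_ay_aA_a$. In a **pass of width $k$**, an algorithm chooses $k$ triples $(y,u,v)$ and receives $A(y)v$, $A(y)^\top u$ and $(u^\top A_av)_{a\le m}$ for each. This takes one sweep over the data. A **full pass** returns $A_av$ and $A_a^\top u$ for every $a$, so it also reveals the whole problem restricted to the chosen subspaces. The vector $b$ is given. Arithmetic is exact, and computation between passes is free.

**Theorem 1.** *For $0<\epsilon<1$, there is a randomized algorithm that, with probability at least $0.9$, returns a feasible $\epsilon$-optimal solution of (2) in factored form, together with its value. It uses*

$$O\big(\epsilon^{-5/6}\log^{13}(2mn/\epsilon)\big)$$

*passes of width $\epsilon^{-9}\operatorname{polylog}(2mn/\epsilon)$. The same holds for (1), with $n=n_1+n_2$.*

**Theorem 2.** *There are constants $c,C>0$ such that for all $0<\epsilon<c$ and $k\ge1$ the following holds for some $m\le C\epsilon^{-8/3}\log(k/\epsilon)$ and $n_1=n_2\le(k/\epsilon)^C$. Suppose a randomized algorithm uses full passes of width $k$ and, on every instance of (1) of this size, estimates the optimal value within $\epsilon$ with probability at least $2/3$. Then it needs $c\,\epsilon^{-5/6}$ passes in the worst case. The same holds for finding a feasible $\epsilon$-optimal matrix, and for problem (2).*

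With $k=\lceil\epsilon^{-10}\rceil$, for example, the two bounds match up to powers of $\log(1/\epsilon)$. The optimal number of passes is therefore smaller than the roughly $1/\epsilon$ outer iterations of mirror prox alone. It is still polynomially larger than the cost of one eigenvalue computation.

We have not optimized the width or the logarithms, and we make no claim about practical running time. Theorem 2 applies to algorithms that access the data through products.

Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 gives the lower bound. All proofs are in the Appendix.

## 2. Related Work

**Subspace and low-rank methods.** Soft-Impute (Mazumder et al., 2010), active subspace selection and the spectral bundle method (Helmberg & Rendl, 2000) rely on partial spectral decompositions. The products in a pass are the primitives used in (Yurtsever et al., 2021). Garber (2026) proves lower bounds for acceleration with weak proximal oracles, which abstract a truncated SVD. Our model charges for the products inside such an oracle.

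**Matrix multiplicative weights.** Multiplicative weights solves (2) in $\tilde O(\epsilon^{-2})$ iterations (Arora & Kale, 2007), and a rank-one sketch gives $\tilde O(\epsilon^{-5/2})$ products (Carmon et al., 2019). Mirror prox takes $\tilde O(1/\epsilon)$ iterations on dense matrices (Nemirovski, 2004). Sketching its matrix exponentials as in (Baes et al., 2013), with polynomials of degree $\tilde O(\epsilon^{-1/2})$, leads to $\tilde O(\epsilon^{-3/2})$ passes. This is the best earlier bound we know for passes of dimension-independent width, up to logarithms.

**Matrix games and lower bounds.** For diagonal $A_a$, problem (2) is a matrix game, and $\tilde O(\epsilon^{-2/3})$ products with the payoff matrix suffice (Karmarkar et al., 2026). Lower bounds with exponent $2/3$ for deterministic algorithms on simplex-based games appear in (Kornowski & Shamir, 2025). For a single eigenvalue the exponent is $1/2$ (Simchowitz et al., 2018).

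**Ideas we borrow.** Our algorithm applies the Newton proximal step of (Monteiro & Svaiter, 2012) to a factorization as in (Burer & Monteiro, 2003), using a randomized range finder (Halko et al., 2011). Lemma 5 adapts the complex interpolation proof of the multivariate Golden–Thompson inequality (Sutter et al., 2017). In online PCA, a power method with a fixed step can fail, while a random real step succeeds against oblivious inputs (arXiv:2612.14446; arXiv:2612.21107). Our lower bound uses pointer chasing, a telescoping chain like that of Kornowski and Shamir, Gaussian conditioning as in Simchowitz et al., and a rotation argument as in (Chewi et al., 2023).

## 3. The Proposed Method: Implicit Power Steps

We work with (2). Let $c_0$ be a small absolute constant and $C_0$ a sufficiently large one. Set

$$\Lambda=C_0\log\frac{2mn}\epsilon,\quad\eta=\Lambda^2\epsilon^{-1/3},\quad\kappa=\frac1{4\Lambda^2},\quad\gamma=\frac\kappa{8\eta},\quad r=c_0\gamma,$$

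and $N=\lceil300\Lambda/r^2\rceil$, $L=N^4$, $J=N^8$. After a shift (Section 6.4) we may assume $0\le v^*\le\eta^{-3}$.

### 3.1. The factors

The dual variable is the entrywise square $x^2$ of a unit vector $x\in\mathbb R^m$. The primal variable is $\operatorname{Re}UU^*$, where $U\in\mathbb C^{n\times J}$ has columns $u_j$ of norm $J^{-1/2}$. Write $\mathcal A(X)=(\operatorname{Re}\operatorname{tr}A_aX)_a$.

Each column has its own complex step multiplier $z_j$. Let

$$\mathcal R=\{z:0\le\operatorname{Re}z\le1,\ |\operatorname{Im}z|\le\Lambda\},$$

and let $\omega$ be the harmonic measure on $\partial\mathcal R$ seen from $t_0=(N\eta)^{-2}$. We draw the $z_j$ independently from $\omega$ conditioned on $\operatorname{Re}z=1$.

The basic step, of size $s\le\eta$, solves

$$\bar x_a=\frac{x_a}{1-s\mathcal A(\bar U\bar U^*)_a},\qquad\bar u_j=\big(I+z_jsA(\bar x^2)\big)^{-1}u_j.\tag{3}$$

This is a warm-started inverse power step, coupled implicitly to the dual update. We replace the inverse by a polynomial.

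**Lemma 3.** *There are polynomials $p_z$ of degree $O(\Lambda^2\sqrt\eta)$, with coefficients holomorphic in $z$ near $\mathcal R$, such that $|p_z(\lambda)-(1+z\lambda)^{-1}|\le e^{-\Lambda}$ for $z\in\mathcal R$ and $\lambda\in[-\kappa,2\eta]$.*

### 3.2. The algorithm

**Algorithm 1.** Start with $x=m^{-1/2}\mathbf 1$, $M=0$, and independent uniformly random real directions for the $u_j$. Repeat the following at most $N$ times, stopping once the step sizes $s$ sum to at least $\Lambda\eta^3$.

1. By Lanczos, find a unit vector $v$ with $v^\top A(x^2)v\le\lambda_{\min}(A(x^2))+\gamma$.
2. If $v^\top A(x^2)v\le-\gamma$, set $y=0$, $Y=\frac\gamma4vv^\top$, $s=0$.
3. Otherwise, if $\mathcal A(UU^*)_a\ge\gamma$ for some $a$, set $y=\frac\gamma4e_a$, $Y=0$, $s=0$.
4. Otherwise, choose $s$ and solve (3) as in Section 6.2. Set $Y=s\operatorname{Re}\bar U\bar U^*$. Sample $L$ indices with probabilities proportional to $\bar x^2$. Let $y$ be their empirical distribution multiplied by $\lfloor Ls\|\bar x\|^2\rfloor/L$.
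5. Set $x_a^+=x_a/(1-\langle A_a,Y\rangle)$ and $u_j^+=p_{z_j}(A(y))u_j$. Add $Y$ to $M$. Rescale $x^+$ and each $u_j^+$ to obtain the next $x$ and $U$.

Return $M/\operatorname{tr}M$.

## 4. Convergence Analysis

Call an iteration *long* if $s=\eta$ and *short* otherwise. Define its growth as $g=\|x^+\|^2+\|U^+\|_F^2-2$. Short iterations shrink the factors, and long ones barely enlarge them.

**Lemma 4.** *An iteration uses $O(\Lambda^3\sqrt\eta)$ passes of width $O(LJ)$. With conditional probability at least $1-1/(100N)$:*

*(a) the spectrum of $A(y)$ lies in $[-\kappa,2\eta]$, and $\langle A_a,Y\rangle\le1/2$ for all $a$;*

*(b) $\|y\|_1\le2s+\gamma$ and $\operatorname{tr}Y\ge s/2$;*

*(c) $g\le1/N$ if the iteration is long, and $g\le-r^2/10$ if it is short.*

The factors cannot shrink indefinitely. For $U$, this is the purpose of the complex multipliers. Every $y$ used by the algorithm belongs to a fixed finite set $\mathcal Y$ with $\log|\mathcal Y|=O(L\Lambda)$.

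**Lemma 5.** *Let $\hat u_j$ be the initial direction of $u_j$. With probability at least $0.99$, the following holds simultaneously for all $t\le N$ and all matrices $B_i=A(y_i)$ with $y_i\in\mathcal Y$ and spectrum in $[-\kappa,2\eta]$:*

$$\frac1J\sum_j\log\|p_{z_j}(B_t)\cdots p_{z_j}(B_1)\hat u_j\|^2\ \ge\ -4\max\Big\{0,\lambda_{\min}\Big(\sum_iB_i\Big)\Big\}-\Lambda.$$

These lemmas limit the algorithm to $\tilde O(\eta^2)=\tilde O(\epsilon^{-2/3})$ iterations. Each costs $\tilde O(\epsilon^{-1/6})$ passes, which gives Theorem 1.

## 5. A Matching Lower Bound

The instance hides a chain of about $\epsilon^{-2/3}$ links among many decoys. Reading a link takes about $\epsilon^{-1/6}$ passes, and this work cannot be done before the preceding link is known.

This section and Sections 6.5–6.9 use their own notation. Let $\ell$ be a large even integer, $c_1$ a small constant and $C_1$ a large one. Set

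$$N=\ell^4,\quad T=\frac{\ell^5}4,\quad\gamma=\frac1{8\ell^2},\quad G=\frac\gamma{8N},\quad\sigma=\frac G{30},\quad\delta=\frac{c_1}N,$$

$$d=\lceil C_1N^4\log(k\ell)\rceil,\quad K=2k(d+2)T,\quad M=K^3,\quad P=K^4,\quad D=K^{24}.$$

Note that $K\ge\ell^{21}$. There will be $d+1$ measurements, indexed by $a=0,\dots,d$.

### 5.1. The hard instance

**Paths.** Put $\pi_0=\pi_\ell=1$ and $\pi_j=1/\ell$ for $0<j<\ell$. Define a symmetric tridiagonal matrix $H$ on $\mathbb R^{\ell+1}$ by

$$u^\top Hu=\frac1{4\ell}\sum_{j=1}^\ell\Big(\frac{u_j}{\sqrt{\pi_j}}-\frac{u_{j-1}}{\sqrt{\pi_{j-1}}}\Big)^2.$$

Then $0\preceq H\preceq I$, and Cauchy–Schwarz gives

$$u^\top Hu\ge2\gamma(u_0-u_\ell)^2.\tag{4}$$

The unit null vector $\psi\propto\sqrt\pi$ has $\mu:=\psi_0^2=\psi_\ell^2\ge1/3$. A *block of type* $\tau=(\alpha,\beta)$, where $\alpha,\beta\in[-4,4]^d$, carries the matrices

$$S_0(\tau)=I-H,\qquad S_a(\tau)=\tfrac14\big(\alpha_ae_0e_0^\top+\beta_ae_\ell e_\ell^\top\big)\quad(a\ge1).$$

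**Dictionary.** Independently for each *key* $c\in[P]$, draw independent uniform vectors $x_c,z_c,z_{c,1},\dots,z_{c,M}\in\{\pm1\}^d$. For each $j\le M$, obtain $x_{c,j}$ from $x_c$ by independently resampling the coordinates where $x_c$ and $z_c$ agree. Put $p_c=2z_c-x_c$ and $p_0=0$. For $c\in[P]$ and $c'\in\{0,\dots,P\}$, define

$$\begin{aligned}
\tau(c,c')&=(2x_c-2z_c,\ p_{c'}-x_c),\\
\tau_j^L(c,c')&=(2x_c-2z_c,\ p_{c'}-x_{c,j}),\\
\tau_j^R(c,c')&=(2x_c-2z_{c,j},\ p_{c'}-x_c).
\end{aligned}$$

The first is a *link* type. The others are *decoy* types, each agreeing with the link at one end.

**Data.** Draw keys $c^1,\dots,c^N$ independently and uniformly. Toss a fair coin to set $c^{N+1}=0$ or $c^{N+1}=c^1$. Let $S_a$ be the direct sum of $D$ blocks for each listed decoy type and one block for each link $\tau(c^i,c^{i+1})$, $i\le N$. Its dimension is $n\le DK^{12}$. Set $b_0=1$ and $(b_a)_{a\ge1}=-\mu p_{c^1}/(4N)$.

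**Lemma 6.** *With probability $1-o(1)$ as $\ell\to\infty$, the dictionary has the following property for all choices of keys. Problem (1) with data $(S_a,b_a)$ has value $0$ if $c^{N+1}=0$, and value at least $G$ if $c^{N+1}=c^1$.*

The algorithm faces the matrices $A_a=\frac12Q(S_a+\sigma W_a)Q^\top$ and the right-hand side $b/2$. Here $Q$ is Haar orthogonal. The $W_a$ are independent symmetric Gaussian matrices, with variance $1/n$ off the diagonal and $2/n$ on it. We give the dictionary and $c^1$ to the algorithm.

### 5.2. What an algorithm can observe

An *Arnoldi process* builds orthonormal vectors $q_1,\dots,q_K$ in a fixed schedule of rounds. At step $r$ the algorithm chooses an index $a_r$ and a coefficient vector $t_r$ with $\|t_r\|\le1$, supported on vectors from earlier rounds. The process draws $g_r\sim\mathcal N(0,I/n)$ and sets

$$u_r=S_{a_r}\sum_jt_{rj}q_j+\sigma g_r,\qquad h_{rj}=q_j^\top u_r,\qquad\nu_rq_r=u_r-\sum_{j<r}h_{rj}q_j,\tag{5}$$

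with $\nu_r>0$. The algorithm sees only the *record* $\Theta=(a_r,t_r,h_r,\nu_r)_r$.

**Lemma 7.** *Any $T$ full passes of width $k$ can be simulated, with the same joint law of answers and keys, by an Arnoldi process with $2T$ rounds and $K$ steps.*

Call a record *regular* if $\|h_r\|\le2$ and $\sigma/2\le\nu_r\le2$ for all $r$.

The restriction of $q_r$ to a block of type $\tau$ equals $\Phi_r(\Theta,\tau)\mathbf g$. Here $\mathbf g\in\mathbb R^{K(\ell+1)}$ stacks the restrictions of $g_1,\dots,g_K$ to that block, and

$$\nu_r\Phi_r=S_{a_r}(\tau)\sum_jt_{rj}\Phi_j-\sum_{j<r}h_{rj}\Phi_j+\sigma E_r,\tag{6}$$

where $E_r$ selects the $r$-th part of $\mathbf g$. Equation (6) defines $\Phi_r$ for every type, whether or not it occurs in the instance.

Put $w=2n/D$. A type $\tau$ is *light* for $\Theta$ if $\|\Phi_r(\Theta,\tau)\|_F^2\le9w$ at every step. A record is *bounded* if, at every step,

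$$\sum_{\text{decoy types }\tau}\|\Phi_r(\Theta,\tau)\|_F^2\le w.$$

The next lemma says that, whatever has been precomputed, most links stay light for another $\ell/2$ rounds.

**Lemma 8.** *With probability $1-o(1)$ the dictionary has the following property. For every regular record $\Theta$ consisting of complete rounds and every $c'$, there is a set $\operatorname{Bad}(\Theta,c')$ of at most $3\delta P$ keys, empty if $\Theta$ is empty. If $c\notin\operatorname{Bad}(\Theta,c')$, then $\tau(c,c')$ is light for every regular bounded extension of $\Theta$ by at most $\ell/2$ rounds.*

A light link is statistically invisible.

**Lemma 9.** *Fix the keys and a deterministic algorithm. Run (5) once on the direct sum of all decoys and some links, and once with one more link, of type $\tau$. Use coordinate variance $1/n$ for $g_r$ in both runs. For any fixed number of steps, at most $K$, the total variation distance between the two records is at most*

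$$\Pr[\tau\text{ is not light for the first record}]+O(\delta).$$

Theorem 2 follows by adding the links one at a time.

## 6. Appendix

### 6.1. Proof of Lemma 3

*Proof.* Consider the ellipse $|\lambda+\kappa|+|\lambda-2\eta|\le2\eta+3\kappa$. It is a Bernstein ellipse of $[-\kappa,2\eta]$ with parameter $\varrho\ge1+\sqrt{\kappa/\eta}$.

For $z\in\mathcal R\setminus\{0\}$, the pole $\lambda_0=-1/z$ has $\operatorname{Re}\lambda_0\le0$ and $|\lambda_0|\ge1/(2\Lambda)\ge8\kappa$. Its distances to the foci sum to at least $2\eta+|\lambda_0|-\kappa$. Its distance to the ellipse is therefore at least $(|\lambda_0|-4\kappa)/2\ge|\lambda_0|/4$. Hence $|1+z\lambda|^{-1}\le4$ on the ellipse.

If a function is analytic and bounded by $B$ on such an ellipse, its degree-$q$ Chebyshev truncation has error at most $2B\varrho^{-q}/(\varrho-1)$ on the interval (Trefethen, 2013, Theorem 8.2). Take $q=\lceil4\Lambda\sqrt{\eta/\kappa}\rceil$. The Chebyshev coefficients are weighted integrals of $(1+z\lambda)^{-1}$ over the interval, so they are holomorphic in $z$. □

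### 6.2. Proof of Lemma 4

*Proof.* Call a quantity *negligible* if it is at most $e^{-\Lambda}N^{O(1)}$. By the choice of $C_0$, these quantities are smaller than any fixed power of $1/N$ that we need.

**Steps 1–3.** For a positive semidefinite matrix, $q$ Lanczos steps from a random start miss the top eigenvalue by relative error more than $\xi$ with probability at most $1.648\sqrt n\,e^{-\sqrt\xi(2q-1)}$ (Kuczyński & Woźniakowski, 1992). Applied to $I-A(x^2)$, this implements Step 1 in $O(\Lambda/\sqrt\gamma)$ passes with negligible failure probability.

For $\operatorname{Re}z=1$ and real $|\lambda|\le1/8$,

$$|1+z\lambda|^{-2}\le(1+\lambda)^{-2}\le1-2\lambda+4\lambda^2.$$

In Step 2 this gives $\|x^+\|^2\le1+\frac\gamma2v^\top A(x^2)v+\frac{\gamma^2}4\le1-\frac{\gamma^2}4$. In Step 3 it gives the same bound for $\|U^+\|_F^2$, up to negligible error. The other factor changes negligibly, so (a)–(c) hold in these cases.

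**Solving (3).** In Step 4 we know that

$$A(x^2)\succeq-2\gamma I,\qquad\mathcal A(UU^*)_a\le\gamma\quad\text{for all }a.\tag{7}$$

Regard $w=(x,U)$ as a point of a real Euclidean space, so that $\|w\|^2=2$. With $\circ$ denoting the entrywise product, define

$$\mathcal F(x,U)=\big(-x\circ\mathcal A(UU^*),\ A(x^2)U\big),\qquad\mathcal D(\xi,V)=\big(\xi,\ V\operatorname{diag}(z_j^{-1})\big).$$

For $(\bar x,\bar U)=w+\Delta$, equation (3) reads $\mathcal D\Delta+s\mathcal F(w+\Delta)=0$.

Both components of $\mathcal F$ come from trilinear maps of norm at most one. Thus $\mathcal F'$ is $C$-Lipschitz on the ball of radius 2, with $C$ absolute. Writing $\mathcal K\xi=A(x\circ\xi)U$, we have

$$\mathcal F'(w)(\xi,V)=\big(-\mathcal A(UU^*)\circ\xi-2\mathcal K^*V,\ A(x^2)V+2\mathcal K\xi\big).$$

The coupling is close to low rank, because $\|\mathcal K\|_F^2=\sum_ax_a^2\|A_aU\|_F^2\le1$. Apply $\mathcal K$ to $L$ standard Gaussian vectors. Let $\Sigma$ be the empirical second moment of the results, and $\mathcal P$ the projector onto their span. Then

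$$\|(I-\mathcal P)\mathcal K\|^2\le\|\mathcal K\mathcal K^*-\Sigma\|_F,\qquad\mathbb E\|\mathcal K\mathcal K^*-\Sigma\|_F^2\le3/L.$$

So $\|\mathcal K-\mathcal P\mathcal K\|\le r$, except with probability $3/(Lr^4)\le N^{-2}$. Two passes give $\mathcal P\mathcal K$ in factored form.

Let $\mathcal J$ be $\mathcal F'(w)$ with $\mathcal K$ replaced by $\mathcal P\mathcal K$, and put $\mathcal H_s=\mathcal D+s\mathcal J$. The coupling terms are skew, and $\operatorname{Re}z_j^{-1}\ge2\kappa$. By (7),

$$\langle\Delta,\mathcal H_s\Delta\rangle\ge\kappa\|\Delta\|^2\qquad(0\le s\le\eta).\tag{8}$$

The solutions of (3) are the fixed points of

$$\mathcal T_s(\Delta)=-s\mathcal H_s^{-1}\big(\mathcal F(w+\Delta)-\mathcal J\Delta\big).$$

On the ball $\|\Delta\|\le2r$, this map has Lipschitz constant at most $(\eta/\kappa)(2C+2)r$. This is at most $1/4$ when $c_0$ is small.

The derivative of $s\mathcal H_s^{-1}$ in $s$ is $\mathcal H_s^{-1}\mathcal D\mathcal H_s^{-1}$. Hence $\|\mathcal T_s(0)\|$ is $2\kappa^{-2}$-Lipschitz in $s$, and it vanishes at $s=0$. Bisection with $O(\Lambda)$ evaluations, each allowed a negligible error, finds $s$ such that

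$$\|\mathcal T_s(0)\|\le r,\qquad\text{and either }s=\eta\text{ or }\|\mathcal T_s(0)\|\ge r/2.$$

For this $s$, the map $\mathcal T_s$ sends the ball into itself, and $\lceil\Lambda\rceil$ iterations find its fixed point $\Delta$ to negligible error. If $s<\eta$, then $\|\Delta\|\ge\frac45\|\mathcal T_s(0)\|\ge0.4r$.

**Cost.** Write $\mathcal H_s=\mathcal B+\mathcal E$, where $\mathcal E$ is the known coupling, of rank at most $2L$. The operator $\mathcal B$ also satisfies (8). Its inverse is diagonal on $\xi$ and acts on column $j$ of $V$ by $z_j(I+z_jsA(x^2))^{-1}$. Lemma 3 applies this inverse to negligible error in $O(\Lambda^2\sqrt\eta)$ passes.

We use the identity $\mathcal H_s^{-1}=(I+\mathcal B^{-1}\mathcal E)^{-1}\mathcal B^{-1}$. It requires applying $\mathcal B^{-1}$, in parallel, to the input and to a basis of the range of $\mathcal E$. This has width $O(LJ)$. Errors remain negligible because

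$$\|(I+\mathcal B^{-1}\mathcal E)^{-1}\|=\|\mathcal H_s^{-1}\mathcal B\|=O(\eta/\kappa).$$

There are $O(\Lambda)$ such solves, which gives the stated cost.

**Growth.** At the exact fixed point, put $\mathcal L=\langle\bar x^2,\mathcal A(\bar U\bar U^*)\rangle$. Equation (3) and $\operatorname{Re}z_j=1$ give

$$\langle\bar x,\bar x-x\rangle=s\mathcal L,\qquad\operatorname{Re}\langle\bar U,\bar U-U\rangle=-s\mathcal L.$$

So $w+\Delta$ is orthogonal to $\Delta$, and

$$\|\bar x\|^2+\|\bar U\|_F^2=2-\|\Delta\|^2.\tag{9}$$

Also $\|\bar x^2-x^2\|_1$ and $\|\bar U\bar U^*-UU^*\|_*$ are at most $5r\le\gamma$.

By matrix Hoeffding (Tropp, 2012), an average of $L$ independent symmetric matrices of norm at most one deviates from its mean by more than $t$ with probability at most $2ne^{-Lt^2/32}$. Taking $t=N^{-7/4}$ shows that

$$\|A(y)-sA(\bar x^2)\|=O(\eta N^{-7/4}),$$

except with negligible probability. Together with (7), these bounds prove (a) and (b).

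Finally, $x^+-\bar x$ is negligible, and the resolvent identity gives $\|U^+-\bar U\|_F=O(\Lambda\eta N^{-7/4})=O(N^{-5/4})$. By (9), $g\le-\|\Delta\|^2+1/N$, which proves (c). □

### 6.3. Proof of Lemma 5

*Proof.* Fix a sequence. Put $\Pi(z)=p_z(B_t)\cdots p_z(B_1)$ and $\lambda_+=\max\{0,\lambda_{\min}(\sum_iB_i)\}$.

On $\mathcal R$, every factor has singular values in $[e^{-\Lambda/2},2]$. On the imaginary axis, every factor has norm at most $1+e^{-\Lambda}$. Expanding the product at $t_0$ gives $\Pi(t_0)=I-t_0\sum_iB_i+O(t_0)$, so

$$\log\|\Pi(t_0)\|\ge-t_0(\lambda_++O(1)).\tag{10}$$

The function $\cos(\operatorname{Re}z)\cosh(\operatorname{Im}z)$ is positive and harmonic on $\mathcal R$. It shows that the two horizontal sides have total $\omega$-measure at most $4e^{-\Lambda}$. Since $\int\operatorname{Re}z\,d\omega=t_0$, the right side has measure at least $t_0/2$.

The function $\log\|\Pi(z)\|$ is subharmonic, so its value at $t_0$ is at most its $\omega$-average. The left and horizontal sides contribute at most $O(Ne^{-\Lambda})\le t_0$ to this average. By (10),

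$$\mathbb E\log\|\Pi(z_j)\|\ge-2\lambda_+-O(1).$$

For a fixed complex unit vector $v$, we have $\mathbb E\log|v^*\hat u_j|^2\ge-\log n-O(1)$. Taking $v$ to be a top right singular vector of $\Pi(z_j)$ gives

$$\mathbb E\log\|\Pi(z_j)\hat u_j\|^2\ge-4\lambda_+-\log n-O(1).$$

The $J$ terms are independent and bounded in absolute value by $N\Lambda$. Their average falls more than 1 below its mean with probability at most $\exp(-J/(2N^2\Lambda^2))$. There are $\exp(O(NL\Lambda))$ sequences, so a union bound completes the proof. □

### 6.4. Proof of Theorem 1

*Proof.* First assume $0\le v^*\le\eta^{-3}$ and that the events of Lemmas 4 and 5 hold. After any number of iterations, define

$$\Gamma_x=\sum_t\log\|x_t^+\|^2,\qquad\Gamma_U=\sum_t\frac1J\sum_j\log\big(J\|u_{t,j}^+\|^2\big).$$

Let $n_s$ be the number of short iterations so far. The inequality $\log u\le u-1$ and Lemma 4(c) give

$$\Gamma_x+\Gamma_U\le1-n_sr^2/10.$$

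The rescalings telescope, so

$$\Gamma_x=\log\Big(\frac1m\sum_a\prod_t(1-\langle A_a,Y_t\rangle)^{-2}\Big)\ge2\max_a\langle A_a,M\rangle-\Lambda.$$

Likewise, $\Gamma_U$ equals the left side of Lemma 5. By weak duality, Lemma 4(b) and the stopping rule,

$$\lambda_{\min}\Big(\sum_tA(y_t)\Big)\le v^*\sum_t\|y_t\|_1\le\eta^{-3}(4\Lambda\eta^3+N\gamma)\le4\Lambda+1.$$

Thus $\Gamma_U\ge-18\Lambda$, and

$$2\max_a\langle A_a,M\rangle+n_sr^2/10\le20\Lambda.\tag{11}$$

The first term is nonnegative because $v^*\ge0$. Hence $n_s\le200\Lambda/r^2$. There are at most $\Lambda\eta^2+1$ long iterations, so the stopping rule is met before iteration $N$. At that point $\operatorname{tr}M\ge\Lambda\eta^3/2$, and (11) shows that the output has value at most $20\eta^{-3}\le\epsilon/2$. The number of passes is $O(N\Lambda^3\sqrt\eta)=O(\Lambda^{13}\epsilon^{-5/6})$.

For general $v^*$, run the algorithm in parallel on $(A_a-tI)/2$, for $t$ in a grid of $[-1,1]$ of mesh at most $\eta^{-3}$. One of these problems has value in $[0,\eta^{-3}]$. Each run knows $\mathcal A(M)$, so we can return the best output and its value. The total width is $O(\eta^3LJ)=\epsilon^{-9}\Lambda^{O(1)}$.

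Finally, for (1) use the $2m$ matrices

$$\pm\frac12\left(\begin{bmatrix}0&A_a\\A_a^\top&0\end{bmatrix}-b_aI\right).\tag{12}$$

As $Z$ ranges over positive semidefinite matrices of trace one, $X=2Z_{12}$ ranges over the unit nuclear norm ball. The objective of (2) at $Z$ is half that of (1) at $X$. A pass for (12) costs one pass for (1), with at most twice the width. □

### 6.5. Proof of Lemma 6

*Proof.* Suppose $c^{N+1}=0$. Let $X$ equal $\psi\psi^\top/N$ on each link and zero elsewhere. Then $\|X\|_*=\langle S_0,X\rangle=1$. The two labels of $\tau(c,c')$ sum to $p_{c'}-p_c$. The other measurements therefore telescope to $-\mu p_{c^1}/(4N)$, as required.

For the other case, put $\xi=1/(100N^2)$. For a sign vector $v$ of the dictionary, the mean of $\langle x_c+z_c,v\rangle/d$ is 1 when $v$ is $x_c$ or $z_c$, and 0 otherwise. By Hoeffding's inequality and the choice of $d$, with probability $1-o(1)$ all these quantities are within $\xi$ of their means.

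Suppose $c^{N+1}=c^1$. Let $\mathcal C=\{c^1,\dots,c^N\}$, and set

$$y=\frac{4\gamma}d\sum_{c\in\mathcal C}(x_c+z_c),\qquad S(y)=\sum_{a\ge1}y_aS_a.$$

Then $\|y\|_1\le\sqrt d\,\|y\|_2\le4\gamma\sqrt{3N}<1$.

On each block, $S(y)$ is diagonal and supported on the two ends. Let $\chi$ be the indicator of $\mathcal C$. Up to errors of at most $4\gamma N\xi$, the two entries are as follows.

| Block | Entry at $0$ | Entry at $\ell$ |
|---|---|---|
| a link of the instance | $0$ | $0$ |
| $\tau_j^L(c,c')$ | $0$ | $\gamma\chi(c')$ |
| $\tau_j^R(c,c')$ | $2\gamma\chi(c)$ | $\gamma(\chi(c')-\chi(c))$ |

By (4) and $u_\ell^2\le2u_0^2+2(u_0-u_\ell)^2$, we obtain $H+S(y)\succeq-4\gamma N\xi I$ on every block. Also $H+S(y)\preceq2I$. Therefore $\|S_0-S(y)\|\le1+4\gamma N\xi$. On the other hand,

$$b_0-\sum_{a\ge1}y_ab_a\ge1+\frac{\mu\gamma}N(1-3N\xi).$$

For any $\|X\|_*\le1$, the combination of the residuals $b_a-\langle S_a,X\rangle$ with coefficients $(1,-y)$ is thus at least $\gamma/(4N)$. These coefficients have $\ell_1$ norm below 2, so some residual has magnitude at least $G$. □

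### 6.6. Proof of Lemma 7

*Proof.* The matrices are symmetric, so a full pass multiplies at most $2k$ vectors by every $A_a$. By Gram–Schmidt we may assume that all queries are orthonormal.

Let $V$ hold the earlier queries, and let $v$ be the next one. By symmetry, earlier answers determine $V^\top A_av$. Conditionally on $Q$, the keys and the past, $(I-VV^\top)QW_aQ^\top v$ is centered Gaussian with covariance $(I-VV^\top+vv^\top)/n$. The answer can therefore be simulated from

$$Q(S_aQ^\top v+\sigma g),\qquad g\sim\mathcal N(0,I/n)\text{ fresh}.$$

The simulator projects away from $V$, adds independent noise along $v$, restores the known component and rescales.

Now let $f_1,f_2,\dots$ be the Gram–Schmidt basis of all vectors sent to or received from this noisy oracle, and put $q_j=Q^\top f_j$. Inductively, given the keys and all pairs $(q_j,f_j)$ so far, $Q$ is uniform among the orthogonal maps with $Qq_j=f_j$.

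A query outside the current span thus creates a uniformly random new direction $q_r$. This is step (5) with $t_r=0$, with its numerical output ignored. An answer equals $\sum_jh_{rj}f_j+\nu_rf_r$, where $f_r$ is a uniformly random new direction that the simulator can draw itself.

For each pass, use one round to create the new query directions and a second for the products. This takes at most $2k(d+2)$ steps. Unused steps can be filled with further directions that the simulated algorithm ignores. □

### 6.7. Proof of Lemma 8

*Proof.* **Rounding.** For regular records, induction in (6) bounds $\Phi_r$, and its Lipschitz constant in the record, by $K^{O(K)}$, uniformly over types. Round each real entry of a record to a grid of mesh $K^{-CK}$ containing zero. For large $C$, this changes each $\Phi_r$ by at most $(2M)^{-1/2}$ in Frobenius norm. There are $\exp(O(K^3\log K))$ rounded records.

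**Masking.** For a rounded record with $r_0$ steps, define

$$\phi(\tau)=(1,\Phi_1(\tau),\dots,\Phi_{r_0}(\tau)).$$

This vector has dimension at most $d'=1+K^2(\ell+1)^2$. Call $(c,c')$ *masked* if

$$\phi(\tau(c,c'))=\sum_j\lambda_j\phi(\tau_j^L(c,c'))=\sum_j\lambda_j'\phi(\tau_j^R(c,c'))\tag{13}$$

for some coefficients with $\|\lambda\|_2,\|\lambda'\|_2\le1$. Let $\operatorname{Bad}(\Theta,c')$ be the set of $c$ for which $(c,c')$ is not masked for the rounding of $\Theta$. It is empty for the empty record.

Among $M+1$ vectors in $\mathbb R^{d'}$, all but $2d'$ are combinations of the others with coefficient norm at most one. To see this, take the vectors as columns of a matrix and let $\Pi$ project onto its row space. Vector $i$ is the combination of the others with coefficients $\Pi_{ij}/(1-\Pi_{ii})$. These have squared norm $\Pi_{ii}/(1-\Pi_{ii})$, and $\operatorname{tr}\Pi\le d'$.

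Fix a rounded record and condition on the vectors of key $c'$. For $c\ne c'$, the link and its $M$ left decoys are exchangeable given $x_c-z_c$. The link and its right decoys are exchangeable given $x_c$. So $(c,c')$ is unmasked with probability at most $4d'/(M+1)\le\delta$.

These events are independent across $c\ne c'$. By Hoeffding's inequality, more than $3\delta P$ keys are unmasked with probability at most $e^{-\delta^2P}$. Since $\delta^2P\gg K^3\log K$, a union bound covers all rounded records and all $c'$.

**Propagation.** Suppose (13) holds, and consider a rounded extension. Put

$$\Psi_r=\Phi_r(\tau(c,c'))-\sum_j\lambda_j\Phi_r(\tau_j^L(c,c')).$$

Then $\Psi_r=0$ for $r\le r_0$. The first coordinate of (13) gives $\sum_j\lambda_j=1$, so the terms $\sigma E_r$ cancel in (6).

The matrices of the link and its left decoys differ only at entry $(\ell,\ell)$. Hence $\Psi_r$ obeys the homogeneous part of (6), with a source in row $\ell$ only. All the matrices are tridiagonal, and products use only vectors from earlier rounds. After $t$ further rounds, $\Psi_r$ is therefore supported on rows with index greater than $\ell-t$.

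For $t\le\ell/2$, rows $0,\dots,\ell/2$ of $\Psi_r$ vanish. The right decoys handle rows $\ell/2,\dots,\ell$ in the same way. By Cauchy–Schwarz, at every step of the rounded extension,

$$\|\Phi_r(\tau(c,c'))\|_F^2\le\sum_j\|\Phi_r(\tau_j^L(c,c'))\|_F^2+\sum_j\|\Phi_r(\tau_j^R(c,c'))\|_F^2.$$

Undoing the rounding and using boundedness gives $\|\Phi_r(\tau(c,c'))\|_F\le\sqrt w+2\le3\sqrt w$. □

### 6.8. Proof of Lemma 9

*Proof.* Let the two spaces be $\mathcal V$ and $\mathcal V\oplus\mathcal Z$. Write the orthonormal frame built so far by the second process as

$$F^+=FR+Z.$$

Here $Z$ is its component in $\mathcal Z$, and $FR$ is the QR factorization of its component in $\mathcal V$. We couple the processes so that their records agree and $F$ is the frame of the first process.

Put $\theta=K^3/D$. By Markov's inequality, the stacked noise on $\mathcal Z$ satisfies $\|\mathbf g\|^2\le K(\ell+1)/(\delta n)$, except with probability $\delta$. On this event, as long as $\tau$ is light,

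$$\|Z\|_F^2\le9wK\|\mathbf g\|^2\le\theta.$$

It remains to bound the probability that the coupling fails in one step, given $\|Z\|_F^2\le\theta$.

Since $R^\top R=I-Z^\top Z$ and $R$ is triangular with positive diagonal, $\|R-I\|_F=O(\theta)$. Decompose the larger space orthogonally into $\operatorname{span}F^+$ and

$$\mathcal V'=\mathcal V\ominus\operatorname{span}F,\qquad\mathcal Z'=(\operatorname{span}F\oplus\mathcal Z)\ominus\operatorname{span}F^+.$$

Let $S$ and $t$ be the matrix and coefficients chosen at this step. In the second process, the components $h^+,\rho^+,\zeta$ of $u_r$ in these three spaces are independent Gaussians. In the first process, the components $h,\rho$ along $F$ and in $\mathcal V'$ are independent Gaussians. Every coordinate has variance $\sigma^2/n$.

Because $S$ preserves $\mathcal V$ and $\mathcal Z$,

$$\mathbb Eh^+=R^\top F^\top SFRt+Z^\top SZt,\qquad\mathbb E\rho^+=P_{\mathcal V'}SFRt.$$

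These means are within $O(\theta)$ of $\mathbb Eh$ and $\mathbb E\rho$. So $(h^+,\rho^+)$ and $(h,\rho)$ are at total variation distance $O(\theta\sqrt n/\sigma)$.

Next, $P_{\mathcal Z'}$ vanishes on $\mathcal V'$, and $P_{\mathcal Z'}FR=-P_{\mathcal Z'}Z$. Its restriction to $\mathcal V$ thus has norm $O(\sqrt\theta)$. Consequently $\mathbb E\|\zeta\|^2=O(\theta)$.

The new column of $F$ is $\rho^+/\|\rho^+\|$, and the recorded norm satisfies $(\nu^+)^2=\|\rho^+\|^2+\|\zeta\|^2$. We must therefore bound the effect of adding $\|\zeta\|^2$ to $s=\|\rho\|^2$ while keeping the direction $e=\rho/\|\rho\|$ fixed.

Let $n'=\dim\mathcal V'\ge n/2$ and $\bar\rho=\mathbb E\rho$. The joint density of $(s,e)$ is

$$f(s,e)\propto s^{n'/2-1}\exp\big(-n\|\sqrt s\,e-\bar\rho\|^2/(2\sigma^2)\big).$$

Writing $\rho=\bar\rho+\sigma g$, we find

$$\partial_s\log f=\frac{n'-2-n\|g\|^2-n\langle\bar\rho,g\rangle/\sigma}{2s}.$$

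The numerator has $L^2$ norm $O(\sqrt n/\sigma)$. Also $\mathbb Es^{-2}=O(\sigma^{-4})$, since a noncentral chi-square variable stochastically dominates the central one. Thus $\int|\partial_sf|=O(\sqrt n/\sigma^3)$. A shift of $s$ by $\|\zeta\|^2$ changes the law by at most $\|\zeta\|^2$ times this integral.

The coupling therefore fails in one step with probability $O(\theta\sqrt n/\sigma^3)$. Since $n\le DK^{12}$, $\sigma^{-3}\le K$ and $D=K^{24}$, the total over $K$ steps is $O(1/K)=O(\delta)$. □

### 6.9. Proof of Theorem 2

*Proof.* Fix a dictionary satisfying Lemmas 6 and 8. By Lemma 7 it suffices to study Arnoldi processes, and we may fix the randomness of the algorithm and the simulator. Divide the $2T$ rounds into $N$ stages of $\ell/2$ rounds.

Let $\mathcal I_i$ be the process containing all decoys and links $1,\dots,i-1$. It depends only on the keys $c^1,\dots,c^i$. The real process is $\mathcal I_{N+1}$.

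**The records are regular and bounded.** In every $\mathcal I_i$ this fails with probability $o(\delta)$. Regularity follows from Gaussian norm concentration. For boundedness, the $D$ copies of each decoy type satisfy $\sum\mathbf g\mathbf g^\top\succeq\frac D{2n}I$, except with probability $e^{-\Omega(D)}$. When this holds for every decoy type, any resulting record satisfies

$$1=\|q_r\|^2\ge\frac D{2n}\sum_{\text{decoy types }\tau}\|\Phi_r(\Theta,\tau)\|_F^2.$$

**Adding one link.** Let $e_i$ be the total variation distance between the first $i$ stages of the records of $\mathcal I_i$ and $\mathcal I_{i+1}$, averaged over the keys. Let $\Theta_{i-1}$ denote the first $i-1$ stages of a record. Lemmas 8 and 9 give

$$e_i\le\Pr_{\mathcal I_i}\big[\Theta_{i-1}\text{ is regular and }c^i\in\operatorname{Bad}(\Theta_{i-1},c^{i+1})\big]+O(\delta).$$

For $i=1$ the probability is zero. For $i>1$, replacing $\mathcal I_i$ by $\mathcal I_{i-1}$ changes it by at most $e_{i-1}$. Under $\mathcal I_{i-1}$, the key $c^i$ is uniform and independent of $(\Theta_{i-1},c^{i+1})$, so the probability is at most $3\delta$.

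Hence $e_i\le e_{i-1}+O(\delta)$, and $e_N=O(N\delta)\le0.05$ when $c_1$ is small. The record of $\mathcal I_N$ is independent of the coin that chooses $c^{N+1}$. So no algorithm with $T$ full passes guesses this coin with probability above $0.55$.

**Conclusion.** With probability $1-o(1)$, all $\|W_a\|\le3$. Then $\|A_a\|\le1$, and by Lemma 6 the optimal value is at most $G/20$ or at least $9G/20$, according to the coin.

Choose the largest even $\ell$ with $G=1/(64\ell^6)\ge20\epsilon$. An estimate of the optimum within $2\epsilon$ then determines the coin. Obtaining it with probability $0.65$ therefore takes more than $T=\ell^5/4=\Omega(\epsilon^{-5/6})$ passes. The size bounds follow from $m=d+1$ and $n\le K^{36}$.

Suppose instead that an algorithm returns a feasible $\epsilon$-optimal $X$. By the SVD, $X$ is the mean of a random matrix $uv^\top$ with $\|u\|\|v\|\le1$. One more pass, with $O(\epsilon^{-2}\log m)$ samples, estimates its objective within $\epsilon$ with probability $0.99$. Applying the preceding argument with width $\lceil k\epsilon^{-3}\rceil$ gives the same bound. Finally, (12) transfers both statements to problem (2). □
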